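# Euclidean Distance Matrix Completion from a Constant Fraction of Correct Samples: List Decoding and Demixing

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies Euclidean Distance Matrix Completion (EDMC) under Bernoulli sampling when most samples may be wrong. The errors are independent, and each sample is within $\Delta$ of the truth with probability at least $\alpha$. Their laws are otherwise arbitrary. For any fixed $\alpha>0$, dimension $d$ and coherence $\mu^2$, and all large $n$, we give a polynomial-time algorithm that works at sampling rate $\mathcal{O}(\mu^2d\log n/(\alpha n))$. For every pair of points, it returns a list of constant length that contains the squared distance up to $\mathcal{O}(\Delta)$. For $d\ge2$ and $\mu^2\ge4$, this rate is optimal up to a universal factor, even if the wrong samples are marked. We also treat unlabeled mixtures of a fixed number of conformations with integer squared distances, together with atomless outliers. All conformations are recovered exactly under an identifiability condition, which holds for a single conformation and for generic ensembles, however close their members are. The constants in the running time are very large, and the results are theoretical.**

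## I. Introduction

The EDMC problem asks for a point set given a small sample of its pairwise distances [1]. With exact data, nearly linearly many random distances suffice for an incoherent point set [2]. Li and Sun [3] showed that one double centering and one truncated eigendecomposition already give a good approximation, provided the noise is independent, sub-Gaussian and of mean zero.

The mean-zero assumption can fail badly in the applications behind the problem. A radio signal without line of sight overestimates its range. A misassigned spectroscopic peak reports the distance of another pair of atoms. A flexible molecule has several conformations, and a measurement need not reveal which one produced it. In the last case the wrong samples can outnumber the right ones, be geometrically consistent with one another, and be arbitrarily close to the truth.

We keep the independence assumed in [3] and drop the assumptions on the mean and the tails. We show that any constant fraction of correct samples can be exploited in polynomial time, at the order of sampling rate that would be needed if the correct samples were known.

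### A. Mathematical Setup

Let $\mathbf{Y}^\star=[\mathbf{p}_1^\star,\dots,\mathbf{p}_n^\star]^T\in\mathbb{R}^{n\times d}$ have rank $d$ and be centered, so that $\mathbf{Y}^{\star T}\mathbf{1}=\mathbf{0}$. Its Gram matrix is $\mathbf{G}^\star=\mathbf{Y}^\star\mathbf{Y}^{\star T}$, and its Euclidean Distance Matrix (EDM) is

$$\mathbf{D}^\star=\mathrm{diag}(\mathbf{G}^\star)\mathbf{1}^T+\mathbf{1}\,\mathrm{diag}(\mathbf{G}^\star)^T-2\mathbf{G}^\star. \tag{1}$$

Each pair $i<j$ enters the sample set $\Omega$ independently with probability $p$. For $(i,j)\in\Omega$ we observe $\hat{\mathbf{D}}_{ij}=\mathbf{D}^\star_{ij}+\mathbf{E}_{ij}$. The errors are independent of one another and of $\Omega$, and

$$\mathbb{P}(|\mathbf{E}_{ij}|\le\Delta)\ge\alpha\qquad\text{for all } i<j. \tag{2}$$

Their laws are unknown and may depend on the pair and on $\mathbf{Y}^\star$. A sample is *correct* if $|\mathbf{E}_{ij}|\le\Delta$.

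The *mixture model* has $K$ such point sets, called conformations, with EDMs $\mathbf{D}^1,\dots,\mathbf{D}^K$. The values $\hat{\mathbf{D}}_{ij}$ are independent as before, and

$$\mathbb{P}(\hat{\mathbf{D}}_{ij}=\mathbf{D}^\ell_{ij})\ge\alpha\ \text{ for all }\ell,\qquad \mathbb{P}(\hat{\mathbf{D}}_{ij}=t)=0\ \text{ for every other }t. \tag{3}$$

Thus the mixing weights may vary with the pair, and the remaining mass may follow any atomless law. Each conformation satisfies (2) for every $\Delta>0$.

Notations: $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the spectral, Frobenius and entrywise maximum norms. $\mathbf{D}_{I,J}$ is the submatrix indexed by the tuples $I$ and $J$. Sets of pairs are viewed as graphs on $[n]$. The constants $C,c>0$ are universal and may change between occurrences. In Sections II and III, $\mathcal{O}(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ and may depend on the fixed parameters $\alpha,d,\mu,K,\gamma$, but on nothing else. Time counts arithmetic operations and comparisons on real numbers.

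Organization: Section I-B states the results and Section I-C relates them to earlier work. Section II gives the algorithm and the examples that delimit the results. Section III proves the theorems, and Section IV concludes.

### B. Main Result

The only geometric assumption in the main theorem is the one made in [3]. No condition number appears.

**Definition I.1 (Coherence).** *Let the columns of $\mathbf{U}^\star\in\mathbb{R}^{n\times d}$ be an orthonormal basis of the range of $\mathbf{G}^\star$. The coherence of the point set is $\frac nd\max_i\|\mathbf{e}_i^T\mathbf{U}^\star\|_2^2$.*

Several point sets can satisfy (2) for the same data, so in general the output has to be a list.

**Theorem I.1 (Main).** *Fix $\alpha\in(0,1]$, $d\ge1$ and $\mu\ge1$, and let $n\ge n_0(\alpha,d,\mu)$. Suppose that $\mathbf{Y}^\star$ has coherence at most $\mu^2$, that $\|\mathbf{D}^\star\|_\infty\le R$, that (2) holds with $0<8\Delta\le R$, and that*

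$$p\ge C\,\frac{\mu^2d\log n}{\alpha n}. \tag{4}$$

*Given the samples and $(\alpha,d,\mu,p,R,\Delta)$, a randomized algorithm returns a list $\mathcal{L}_{ij}$ of at most $L=(C\mu^2d/\alpha)^{Cd^2}$ numbers for each pair. With probability at least $1-n^{-5}$,*

$$\max_{i<j}\ \min_{t\in\mathcal{L}_{ij}}|t-\mathbf{D}^\star_{ij}|\le C_\star\Delta, \tag{5}$$

*where $C_\star$ depends only on $d$ and $\mu$. The running time is at most $f(\alpha,d,\mu)\,(n+\log(R/\Delta))^C$ for some function $f$.*

The sampling rate does not depend on the accuracy $R/\Delta$. Section II-C shows that (4) is optimal for $d\ge2$ and $\mu^2\ge4$. It also shows that, under (2) alone, the lists of entries cannot be replaced by a short list of matrices.

In the mixture model the lists can be resolved. Say that a $K$-tuple of point sets in $\mathbb{R}^d$ *explains* the pair $(i,j)$ if each of $\mathbf{D}^1_{ij},\dots,\mathbf{D}^K_{ij}$ occurs among its $K$ squared distances for that pair.

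**Definition I.2 (Identifiability).** *An ensemble is $\gamma$-identifiable if the following hold.*

*(a) Every $K$-tuple that leaves fewer than $\gamma n$ pairs unexplained has the EDMs $\mathbf{D}^1,\dots,\mathbf{D}^K$, in some order.*

*(b) No two of the $\mathbf{D}^\ell$ agree outside the row and column of a single point.*

**Theorem I.2 (Exact demixing).** *Fix $\alpha,d,\mu,K$ and $\gamma\in(0,1]$, and let $n$ be large enough in terms of them. Suppose that (3) holds for a $\gamma$-identifiable ensemble whose members have coherence at most $\mu^2$ and integer squared distances at most $R$. If*

$$p\ge C\,\frac{(\mu^2d+1/\gamma)\log n}{\alpha n},$$

*then a randomized algorithm, given the samples and these parameters, returns exactly $\{\mathbf{D}^1,\dots,\mathbf{D}^K\}$ with probability at least $1-n^{-4}$. Its running time is at most $f(\alpha,d,\mu,K,\gamma)\,(n+\log R)^C$.*

Rational coordinates meet the integrality assumption after rescaling. Call an ensemble *generic* if, whenever the pairs among $d+2$ indices are assigned to conformations, not all to the same one, the resulting distances cannot be realized in $\mathbb{R}^d$.

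**Corollary I.3.** *A generic ensemble whose members have coherence at most $\mu^2$ is $\gamma$-identifiable with $\gamma=1/(4+4\mu^2d)$ when $n$ is large. For such ensembles, Theorem I.2 therefore holds at the rate (4). Every ensemble with $K=1$ is generic. For $K\ge2$, the non-generic ensembles lie in a proper algebraic subset.*

For $K=1$, this is exact recovery in the presence of any fixed fraction $1-\alpha<1$ of independent atomless outliers, however biased. For $K\ge2$, the closeness of the conformations affects only the number of digits $\log R$, and not the sampling rate.

The main theorem also holds for ordinary matrix completion.

**Corollary I.4.** *Theorem I.1 remains true, with a list for each entry, if $\mathbf{D}^\star$ is replaced by any $n\times n$ matrix of rank $d$ whose row and column spaces have coherence at most $\mu^2$, and all $n^2$ entries are sampled and perturbed independently.*

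### C. Related Works

The guarantees for EDMC in [2]–[4] concern exact data, small errors, or errors of mean zero. The denoising results of [5], [6] allow a bias, provided the mean observation is a monotone function of the distance. Under (2) the mean can be anything. For example, on a mixture with weights $\pi_\ell$, the matrix that [3] truncates has expectation $\sum_\ell\pi_\ell\mathbf{G}^\ell$, whose rank can be $Kd$.

Robust matrix completion tolerates arbitrary errors in a fraction of order $1/(\mu^2d)$ of each row and column [7]. Fractions close to one are known to be tractable when the errors have independent symmetric signs [8], [9]. Condition (2) appears in [10], again for symmetric noise. Theorem I.1 and Corollary I.4 need no symmetry.

Pimentel-Alarcón [11] introduced mixture matrix completion, proved identifiability results and proposed an alternating heuristic. Chen et al. [12] gave a provable algorithm for mixtures of weakly correlated low-rank matrices under Gaussian measurements. List decoding with a minority of inliers has been developed for means and for regression [13], [14]. To our knowledge, no polynomial-time guarantee was known for list decoding or demixing an EDM from $\mathcal{O}(n\log n)$ entries.

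When the whole matrix is given, a few pivot rows can be guessed and used to locate everything else. Minimum-disagreement fitting in that setting is studied in [15]–[17]. In our setting a pivot is compared with only $\mathcal{O}(\log n)$ points. One could instead discretize the positions and solve a constraint satisfaction problem on the sample graph. Its alphabet would grow polynomially with $R/\Delta$, and the sample size and time required by the known solvers would grow with it.

Several of our tools are borrowed. The predictor in Lemma III.4 is an affine form of pseudoskeleton approximation [18]. As in [3], it uses only the low rank of the doubly centered matrix. Lemma III.5 is subspace enumeration [19], with an eigenvalue count based on the argument of Barak, Raghavendra and Steurer [20]. A comparison of this kind for label-extended graphs appears in [21].

The new ingredient is the object passed from one scale to the next. We do not try to track the true matrix. We keep a bounded family of matrices such that most true entries are approximated by some member. Such a family can be turned into one with half the error, the same size bound and the same bound on the exceptional fraction, using the same samples. The alphabet therefore stays bounded at all scales.

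## II. Algorithm and Examples

The algorithm enumerates sets whose size is constant but very large, so we report no simulations.

### A. Implementation Details

Set

$$r=d+1,\quad \rho=1+\mu^2d,\quad B=r(4\sqrt\rho)^r,\quad C_0=5B^2,$$

$$\eta=\frac1{16r\rho^2},\quad \zeta=\frac{\alpha\eta}8,\quad N=\lfloor1/\zeta\rfloor+1,\quad \beta=\Big(\frac{\alpha}{16\rho}\Big)^rN^{-r^2}.$$

Let $p_0$ be one fifth of the lower bound on $p$ in the relevant theorem, and let $k=np_0$. Thus $k$ is a constant multiple of $\log n$. Put each sampled pair in one of five *batches* $\Omega_1,\dots,\Omega_5$, with probability $p_0/p$ for each, and otherwise discard it. Abort if a batch has a vertex of degree above $2k$. We use four subroutines.

*Predictor.* For $\mathbf{W}\in\mathbb{R}^{r\times r}$ and $\mathbf{a},\mathbf{b}\in\mathbb{R}^r$, solve

$$\min_{\boldsymbol\nu,\,t}\ \|\mathbf{b}-\mathbf{W}\boldsymbol\nu-t\mathbf{1}\|_\infty\quad\text{subject to}\quad\mathbf{1}^T\boldsymbol\nu=1,\ \ \|\boldsymbol\nu\|_1\le B, \tag{6}$$

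and put $F(\mathbf{W},\mathbf{a},\mathbf{b})=\mathbf{a}^T\boldsymbol\nu+t$. We solve this linear program by enumerating vertices and break ties by a fixed rule. Hence $F$ takes $\mathcal{O}(1)$ arithmetic operations and comparisons.

*Popular values.* The input is a multiset of vectors, a fraction $\beta'$ and a radius $\tau$, with distances in the maximum norm. Consider the members that have at least a $\beta'$ fraction of the multiset within $2\tau$. Return a maximal subset of them with mutual distances above $4\tau$. The balls of radius $2\tau$ about the returned vectors are disjoint, so there are at most $1/\beta'$ of them. Any point with a $\beta'$ fraction of the multiset within $\tau$ is within $5\tau$ of a returned vector.

*Lateration.* Let $\mathcal{H}$ be a family of at most $N$ matrices. For $r$-tuples $I,J$, a *reading* of the block $(I,J)$ is an $r\times r$ matrix in which each entry is copied from the corresponding entry of some member of $\mathcal{H}$. There are at most $N^{r^2}$ readings, counted with multiplicity.

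The subroutine takes $\mathcal{H}$, a scale $\varepsilon$, a batch, an $r$-tuple $P$ of *pivots*, and a reading $\mathbf{W}$ of $(P,P)$. For each point $i$ it forms the vectors

$$\big(F(\mathbf{V},\hat{\mathbf{D}}_{J,i},\mathbf{W}\mathbf{e}_s)\big)_{s=1}^r, \tag{7}$$

where $J$ runs over the $r$-tuples of neighbors of $i$ in the batch, and $\mathbf{V}$ over the readings of $(P,J)$. These are guesses for $\mathbf{D}^\star_{P,i}$. It returns their popular values for the fraction $\beta$ and radius $C_0\varepsilon$, or the zero vector if there are none.

*Spectral enumeration.* Suppose each point $i$ has a nonempty set $\Lambda_i$ of $\mathcal{O}(1)$ labels. A *labeling* $\mathbf{x}$ picks one label $x_i\in\Lambda_i$ for each $i$. We identify it with its indicator vector on $\mathcal{X}=\{(i,a):a\in\Lambda_i\}$. Let $\mathbf{A}$ be a symmetric $0/1$ matrix on $\mathcal{X}$ whose entry at $((i,a),(j,b))$ vanishes unless $(i,j)$ lies in a given batch. For fixed $\theta>0$, Lemma III.5 computes $\mathcal{O}(1)$ labelings such that every labeling $\mathbf{x}$ has one of them, $\mathbf{x}'$, with

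$$\|\mathbf{A}(\mathbf{x}-\mathbf{x}')\|_2\le\theta k\sqrt n. \tag{8}$$

**Stage 1: refinement.** Let $T=\lceil\log_2(R/\Delta)\rceil$. Start with $\mathcal{H}=\{\mathbf{0}\}$ and $\varepsilon=R$. While $\varepsilon\ge8\Delta$, perform the following round, with $\varepsilon'=\varepsilon/(8C_0)$.

1. Draw $n+T$ uniformly random tuples $P\in[n]^r$. For each $P$ and each reading $\mathbf{W}$ of $(P,P)$, run the lateration on $\Omega_1$.
2. Let $\Lambda_i$ be an $\varepsilon'$-net, of size $\mathcal{O}(1)$, of the balls of radius $5C_0\varepsilon$ about the vectors returned for $i$. Let $\mathbf{W}'$ run over an $\varepsilon'$-net, of size $\mathcal{O}(1)$, of the ball of radius $\varepsilon$ about $\mathbf{W}$. Each triple $(P,\mathbf{W},\mathbf{W}')$ is an *instance*.
3. A labeling of an instance defines a symmetric matrix with zero diagonal and entries $F(\mathbf{W}',x_i,x_j)$ for $i<j$. It *fits* a sampled pair if this entry is within $\varepsilon/4$ of $\hat{\mathbf{D}}_{ij}$. Set $\mathcal{H}'=\{\mathbf{0}\}$ and $\Psi=\Omega_1$.
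4. For each instance, let $\mathbf{A}$ record which pairs of labels fit which pairs of $\Psi$, and run the spectral enumeration with $\theta=\zeta$. If some labeling so obtained fits at least $\zeta nk$ pairs of $\Psi$, choose one, add its matrix to $\mathcal{H}'$, delete those pairs from $\Psi$, and repeat this step.
5. Replace $\mathcal{H}$ by $\mathcal{H}'$ and $\varepsilon$ by $\varepsilon/2$.

At the end, $4\Delta\le\varepsilon<8\Delta$.

**Stage 2: lists.** Draw $n$ new random tuples $P$. For each $P$ and each reading $\mathbf{W}$ of $(P,P)$, run the lateration on $\Omega_2$. For $i<j$, collect the numbers $F(\mathbf{W},\mathbf{a},\mathbf{b})$ over all these runs and all vectors $\mathbf{a},\mathbf{b}$ returned for $i,j$ in the run. Let $\mathcal{L}_{ij}$ be their popular values for the radius $5C_0^2\varepsilon$ and the fraction

$$\beta'=\tfrac12(8\rho)^{-r}N^{-r^2}\beta^2.$$

**Stage 3: demixing.** This stage is used only for Theorem I.2. Run Stages 1 and 2 with $\Delta=1/(4C_\star)$, round the lists to integers, and put $\mathcal{L}_{ii}=\{0\}$.

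1. Draw $n$ random sequences $(P_1,\dots,P_K)$ of $r$-tuples. For each, consider every choice of listed values within each $P_\ell$ that makes it a nondegenerate simplex in $\mathbb{R}^d$. Each such choice is an instance.
2. A label of $i$ is a $K$-tuple of positions in $\mathbb{R}^d$ such that the $\ell$-th has listed squared distances to the simplex $P_\ell$. There are at most $L^{rK}$ labels. Discard instances in which some point has none. Positions are stored in barycentric coordinates, so the arithmetic is exact.
3. Two labels *match* a sample if it equals one of their $K$ squared distances. Let $\mathbf{A}_3$ and $\mathbf{A}_4$ record the matches on $\Omega_3$ and $\Omega_4$. Run the spectral enumeration on $\mathbf{A}_3$ with $\theta^2=(\alpha\gamma)^3/1600$.
4. For each resulting $\mathbf{x}'$, let $x''_i$ maximize $(\mathbf{A}_3\mathbf{x}')_{(i,a)}$ over $a\in\Lambda_i$. Then let $x'''_i$ maximize $(\mathbf{A}_4\mathbf{x}'')_{(i,a)}$.
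5. Among the $\mathcal{O}(n)$ candidates $\mathbf{x}'''$, choose one that matches the most samples of $\Omega_5$, and return its $K$ EDMs.

### B. Generic Ensembles

*Proof of Corollary I.3:* In a generic ensemble the $K$ true values of each pair are distinct. Otherwise, reassigning that one pair in a set of $d+2$ indices would leave the distances realizable. This gives condition (b) of Definition I.2.

Suppose a $K$-tuple leaves fewer than $n/(4\rho)$ pairs unexplained. Call an index *clean* if it lies in none of them. At most $n/(2\rho)$ indices are not clean. On an explained pair, the $K$ distances of the tuple are a permutation of the true ones.

Fix a member of the tuple, and color each explained pair by the conformation whose value this member takes. By genericity, any $d+2$ indices of which at least $d+1$ are clean span a single color. Exchanging one index at a time shows that all pairs with a clean endpoint have the same color $\ell$. By Lemma III.3, the clean indices include $d+1$ affinely independent points of conformation $\ell$. The member is therefore congruent to that conformation. Different members have different colors, which proves (a).

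For $K=1$ genericity is vacuous. For $K\ge2$, fix $d+2$ indices and a nonconstant assignment, so that each conformation receives a proper subset of the pairs. All but one of the distances among $d+2$ points of $\mathbb{R}^d$ can be varied freely in an open set, since they describe two simplices with a common facet. Hence the mixed distances fill an open set as the ensemble varies. Their Cayley–Menger determinant is then a nonzero polynomial in the coordinates, and it vanishes whenever they are realizable in $\mathbb{R}^d$. There are finitely many such polynomials. ∎

### C. Limits of Recovery

*Lists of matrices.* Let $\mathbf{Y}'$ be a small generic perturbation of an incoherent point set $\mathbf{Y}$. For each pair, let each endpoint independently take its position in $\mathbf{Y}$ or in $\mathbf{Y}'$ with equal probability, and report the squared distance. All $2^n$ hybrids of $\mathbf{Y}$ and $\mathbf{Y}'$ are incoherent and have distinct EDMs. Each satisfies (2) for these same data, with $\alpha=1/4$ and any $\Delta$. For small $\Delta$, a list of whole matrices would therefore need exponential length.

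*Accuracy.* Exact samples of $\mathbf{D}^\star$ also satisfy (2) for $(1-\Delta/R)\mathbf{D}^\star$, and for every multiple of $\mathbf{D}^\star$ in between. If $\|\mathbf{D}^\star\|_\infty=R$, lists of bounded length cannot guarantee an error of smaller order than $\Delta$.

*Sampling rate.* Let $d\ge2$, $\mu^2\ge4$ and $p\le\mu^2d\log n/(8\alpha n)$. Place $m=\lceil4n/(\mu^2d)\rceil$ points independently and uniformly on the unit circle in the first two coordinates. Distribute the others evenly over $\pm\mathbf{e}_3,\dots,\pm\mathbf{e}_d$, or put them at the origin if $d=2$. With probability $1-o(1)$ the coherence is at most $\max\{\mu^2/2,2\}+o(1)\le\mu^2$. Let each sample be exact with probability $\alpha$ and equal to $-1$ otherwise, so that wrong samples are marked.

The exact samples within the circle form a random graph of mean degree at most $(\frac12+o(1))\log m$. It has an isolated vertex $i$ with probability $1-o(1)$, and the data do not depend on the angle of that vertex. For another point $j$ on the circle, $\mathbf{D}^\star_{ij}$ is then conditionally distributed as $2-2\cos\phi$ with $\phi$ uniform. A list of length $L$ comes within $\delta$ of it with probability at most $CL\sqrt\delta$. Since (2) holds for every $\Delta>0$, no algorithm has the guarantee (5) at this rate.

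## III. Proof

We first restate two published results.

**Lemma III.1** ([22], Cor. 3.12 and Rem. 3.13, with Chernoff's bound)**.** *Let $\mathbf{M}$ be the adjacency matrix of a graph in which each pair is an edge independently with probability $s$, where $ns\ge C\log n$. With probability at least $1-n^{-10}$,*

$$\text{all degrees are at most }2ns\qquad\text{and}\qquad\|\mathbf{M}-s\mathbf{1}\mathbf{1}^T\|\le C\sqrt{ns}. \tag{9}$$

**Lemma III.2** (Semi-algebraic regularity [23])**.** *For every integer $t$ and $\xi>0$ there is an integer $M$ with the following property. Let $\mathbf{z}_1,\dots,\mathbf{z}_n\in\mathbb{R}^t$ be distinct. Let $\mathcal{S}\subset[n]^2$ be a symmetric relation defined by a Boolean combination of at most $t$ polynomial inequalities of degree at most $t$ in $(\mathbf{z}_i,\mathbf{z}_j)$. Then $[n]$ has a partition into at most $M$ parts such that all but $\xi n^2$ ordered pairs lie in a product of two parts that is contained in $\mathcal{S}$ or disjoint from it.*

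Each batch is a random graph with $s=p_0$. By (2), independent thinning of the correct samples in $\Omega_1$ gives a random graph $\Gamma\subset\Omega_1$ with $s=\alpha p_0$. The algorithm does not know $\Gamma$. With probability at least $1-6n^{-10}$, all six graphs satisfy (9).

A pair is *fresh* for a batch if it lies in no earlier batch. Conditionally on the earlier batches and their values, fresh pairs enter the batch independently, with a probability between $p_0$ and $2p_0$. Their values keep their original independent laws. Under (9), each point lies in at most $8k$ pairs that are not fresh.

### A. Frames and Prediction

Put $\mathbf{u}_i=(1,\sqrt n\,\mathbf{e}_i^T\mathbf{U}^\star)^T\in\mathbb{R}^r$. Then

$$\sum_i\mathbf{u}_i\mathbf{u}_i^T=n\mathbf{I},\qquad\|\mathbf{u}_i\|_2^2\le\rho. \tag{10}$$

A tuple $(i_1,\dots,i_r)$ is a *frame* if every $\mathbf{u}_i$ equals $\sum_s\lambda_s\mathbf{u}_{i_s}$ for some $\boldsymbol\lambda$ with $\|\boldsymbol\lambda\|_1\le B$. The points of a frame are affinely independent. A set $S\subset[n]$ is *$m$-spread* if $|S|\le2m$ and $\sum_{j\in S}\mathbf{u}_j\mathbf{u}_j^T\succcurlyeq\frac m4\mathbf{I}$.

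**Lemma III.3.** *(i) If $S$ omits at most $n/(2\rho)$ indices, then $\sum_{j\in S}\mathbf{u}_j\mathbf{u}_j^T\succcurlyeq\frac n2\mathbf{I}$. In particular, $S$ is $n$-spread.*

*(ii) Build an $r$-tuple by choosing each index from an $m$-spread set, which may depend on the earlier choices. At least $(m/(8\rho))^r$ of the possible tuples are frames.*

*Proof:* Part (i) follows from (10). For (ii), at each step take a unit vector $\mathbf{v}$ orthogonal to the vectors already chosen. If $h$ indices of the current set have $|\mathbf{v}^T\mathbf{u}_j|\ge1/4$, then $m/4\le2m/16+\rho h$. Hence $h\ge m/(8\rho)$. Choosing such an index at every step gives a determinant of absolute value at least $4^{-r}$. Cramer's rule and Hadamard's inequality then give $|\lambda_s|\le(4\sqrt\rho)^r$. ∎

**Lemma III.4.** *Let $I,J$ be frames. If $\mathbf{W},\mathbf{a},\mathbf{b}$ are entrywise within $\varepsilon$ of $\mathbf{D}^\star_{I,J},\mathbf{D}^\star_{J,i},\mathbf{D}^\star_{I,j}$, then $|F(\mathbf{W},\mathbf{a},\mathbf{b})-\mathbf{D}^\star_{ij}|\le C_0\varepsilon$.*

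*Proof:* By (1), whenever $\mathbf{1}^T\mathbf{w}=0$,

$$\mathbf{D}^\star\mathbf{w}=(\mathrm{diag}(\mathbf{G}^\star)^T\mathbf{w})\mathbf{1}-2\mathbf{G}^\star\mathbf{w}. \tag{11}$$

The $l$-th entry of this vector is a linear function of $\mathbf{u}_l$. The vector is constant if $\sum_lw_l\mathbf{u}_l=\mathbf{0}$.

Write $J=(j_1,\dots,j_r)$ and $\mathbf{w}(\boldsymbol\nu)=\mathbf{e}_j-\sum_s\nu_s\mathbf{e}_{j_s}$. The coefficients that express $\mathbf{u}_j$ in the frame $J$ are feasible for (6), and they make $\mathbf{D}^\star\mathbf{w}(\boldsymbol\nu)$ constant. So the optimal value of (6) is at most $(1+B)\varepsilon$.

For the chosen optimizer $(\boldsymbol\nu,t)$, let $\mathbf{v}=\mathbf{D}^\star\mathbf{w}(\boldsymbol\nu)-t\mathbf{1}$. Its entries on $I$ are at most $2(1+B)\varepsilon$ in absolute value. Since $v_l$ is linear in $\mathbf{u}_l$ and $I$ is a frame, $|v_i|\le2B(1+B)\varepsilon$. Finally, $|F-\mathbf{D}^\star_{ij}|\le|v_i|+B\varepsilon\le5B^2\varepsilon$. ∎

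### B. Spectral Enumeration

**Lemma III.5.** *Fix $q$ and $\theta>0$. Suppose that $1\le|\Lambda_i|\le q$, and that $\mathbf{A}$ is as in Section II-A for a batch satisfying (9). For large $n$, one can compute $\mathcal{O}(1)$ labelings with property (8) in time $\mathcal{O}(n^C)$.*

*Proof:* Define $\bar{\mathbf{A}}$ on $\mathcal{X}$ to be $1$ at $((i,a),(j,b))$ if $(i,j)$ is in the batch, and $0$ otherwise. It dominates $\mathbf{A}$ entrywise, and (9) gives

$$\|\mathbf{A}\|\le\|\bar{\mathbf{A}}\|\le2qk,\qquad\|\bar{\mathbf{A}}-p_0\mathbf{1}\mathbf{1}^T\|\le Cq\sqrt k.$$

Bound on the number of large eigenvalues: Suppose $\mathbf{A}$ has $h\ge1$ eigenvalues above $\theta k/4$, and let $\boldsymbol\Pi$ be the projection onto their eigenspaces. For $y,z\in\mathcal{X}$, put $w_y=\sqrt{\boldsymbol\Pi_{yy}}$ and $\mathbf{Q}_{yz}=\boldsymbol\Pi_{yz}^2/(w_yw_z)$, with $0/0=0$. The Schur product theorem gives $\mathbf{Q}\succcurlyeq\mathbf{0}$. Also $\mathrm{tr}\,\mathbf{Q}=\|\mathbf{w}\|_2^2=h$, and

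$$\sum_{y,z}\mathbf{Q}_{yz}\le\sum_{y,z}|\boldsymbol\Pi_{yz}|\le nq\|\boldsymbol\Pi\|_F=nq\sqrt h.$$

Since $\mathrm{tr}(\mathbf{A}\boldsymbol\Pi)\ge\theta kh/4$, Cauchy–Schwarz yields

$$\Big(\frac{\theta kh}4\Big)^2\le\Big(\sum_{y,z}\bar{\mathbf{A}}_{yz}|\boldsymbol\Pi_{yz}|\Big)^2\le(\mathbf{w}^T\bar{\mathbf{A}}\mathbf{w})\,\mathrm{tr}(\bar{\mathbf{A}}\mathbf{Q})\le2qkh\,\big(qk\sqrt h+Cq\sqrt k\,h\big).$$

Thus $\theta^2\le32q^2(h^{-1/2}+Ck^{-1/2})$. As $k\to\infty$, this forces $h=\mathcal{O}(1)$. The same argument applies to the eigenvalues below $-\theta k/4$.

Enumeration: Let $\mathbf{v}_1,\dots,\mathbf{v}_h$ now be orthonormal eigenvectors for all eigenvalues of modulus above $\theta k/4$. Every labeling has $|\mathbf{v}_s^T\mathbf{x}|\le\sqrt n$. For a small constant $\kappa$, cover $[-\sqrt n,\sqrt n]^h$ by $\mathcal{O}(1)$ boxes of side $\kappa\sqrt n$. For each box, consider the polytope of vectors $\mathbf{z}\ge\mathbf{0}$ with $\sum_az_{(i,a)}=1$ for all $i$ and with $(\mathbf{v}_s^T\mathbf{z})_s$ in the box.

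If this polytope is nonempty, compute a vertex. A vertex has at most $n+2h$ nonzero coordinates, so at most $2h$ points are split between labels. Round those arbitrarily to obtain a labeling $\mathbf{x}'$. Every labeling $\mathbf{x}$ that belongs to the box satisfies

$$\|\mathbf{A}(\mathbf{x}-\mathbf{x}')\|_2\le2qk\big(\kappa\sqrt{hn}+2\sqrt h\big)+\frac{\theta k}4\sqrt{2n}.$$

This is at most $\theta k\sqrt n$ for small $\kappa$ and large $n$. The inequality has slack, so an eigendecomposition of inverse-polynomial accuracy suffices, and the linear programs can be taken to have rational data of polynomial size. ∎

### C. One Round of Refinement

Let $\mathcal{H}$ be a nonempty family of symmetric matrices with zero diagonal. A pair is *$\varepsilon$-covered* if $|\mathbf{H}_{ij}-\mathbf{D}^\star_{ij}|\le\varepsilon$ for some $\mathbf{H}\in\mathcal{H}$. The family is an *$\varepsilon$-cover* if $|\mathcal{H}|\le N$ and at most $\eta n^2$ ordered pairs are not $\varepsilon$-covered.

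For a tuple $P$, let $S_P$ be the set of indices whose pairs with all members of $P$ are covered. Call $P$ *good* if it is a frame, its members lie in $S_P$, and $S_P$ omits at most $n/(4\rho)$ indices. For a good $P$, some reading of $(P,P)$ is within $\varepsilon$ of $\mathbf{D}^\star_{P,P}$. We call such a reading *accurate*.

**Lemma III.6.** *Let $\mathcal{H}$ be an $\varepsilon$-cover with $\varepsilon\ge\Delta$.*

*(i) At least a fraction $(8\rho)^{-r}$ of all $r$-tuples are good.*

*(ii) Run the lateration with a good $P$, an accurate reading, and a batch with degrees at most $2k$. Suppose correct samples of the batch join $i$ to every member of an $\alpha k$-spread subset of $S_P$. Then some vector returned for $i$ is within $5C_0\varepsilon$ of $\mathbf{D}^\star_{P,i}$.*

*Proof:* (i) Call an index *light* if its row has at most $n/(4r\rho)$ uncovered pairs. At most $4r\rho\eta n=n/(4\rho)$ indices are not light. Choose each pivot among the light indices whose pairs with the earlier pivots are covered. This excludes at most $n/(2\rho)$ indices at each step. By Lemma III.3, at least $(n/(8\rho))^r$ of the resulting tuples are frames, and each of these is good.

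(ii) The spread subset contains at least $(\alpha k/(8\rho))^r$ frames $J$. For each of them, some reading $\mathbf{V}$ is within $\varepsilon$ of $\mathbf{D}^\star_{P,J}$. Lemma III.4 puts the corresponding vector (7) within $C_0\varepsilon$ of $\mathbf{D}^\star_{P,i}$. There are at most $(2k)^rN^{r^2}$ vectors in all, so these form a fraction at least $\beta$. The claim follows from the property of popular values. ∎

**Lemma III.7.** *Suppose that $n$ is large, $\Omega_1$ and $\Gamma$ satisfy (9), and $\varepsilon\ge8\Delta$. If a round starts from an $\varepsilon$-cover and draws a good tuple, then it produces an $(\varepsilon/2)$-cover.*

This statement is deterministic, so it allows $\mathcal{H}$ to depend on $\Omega_1$ in any way. This is why one batch serves for all rounds.

*Proof:* We have $|\Omega_1|\le nk$, and each addition to $\mathcal{H}'$ deletes at least $\zeta nk$ pairs from $\Psi$. Hence $|\mathcal{H}'|\le N$. Fix an instance with a good $P$, an accurate $\mathbf{W}$, and $\mathbf{W}'$ within $\varepsilon'$ of $\mathbf{D}^\star_{P,P}$.

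Bound on the points without an accurate label: Put $m=\alpha k$, and let $\Gamma(i)$ be the neighborhood of $i$ in $\Gamma$. Consider

$$\mathbf{Z}_i=\sum_{j\in\Gamma(i)\cap S_P}\mathbf{u}_j\mathbf{u}_j^T-\alpha p_0\sum_{j\in S_P}\mathbf{u}_j\mathbf{u}_j^T.$$

For each $s,t\le r$, apply (9) for $\Gamma$ to the vector with entries $u_{js}u_{jt}$ on $S_P$ and zero elsewhere. Summing over $s,t$ gives $\sum_i\|\mathbf{Z}_i\|_F^2\le Cm\rho^2n$. Thus $\|\mathbf{Z}_i\|\le m/4$ for all but $\mathcal{O}(n/k)=o(n)$ points $i$.

For these points, $\Gamma(i)\cap S_P$ is $m$-spread, by Lemma III.3(i) and the degree bound. By Lemma III.6(ii), $\Lambda_i$ then contains a label within $\varepsilon'$ of $\mathbf{D}^\star_{P,i}$. Let $\mathbf{x}$ use such labels wherever they exist. Since $C_0\varepsilon'+\Delta\le\varepsilon/4$, Lemma III.4 shows that $\mathbf{x}$ fits all but $o(nk)$ pairs of $\Gamma$.

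Bound on the unfitted correct samples: Consider the final $\Psi$, and the matrix $\mathbf{A}$ of our instance at that time. The number of pairs of $\Psi$ that $\mathbf{x}$ fits is $\frac12\mathbf{x}^T\mathbf{A}\mathbf{x}$. For the labeling $\mathbf{x}'$ in (8),

$$|\mathbf{x}^T\mathbf{A}\mathbf{x}-\mathbf{x}'^T\mathbf{A}\mathbf{x}'|=|(\mathbf{x}+\mathbf{x}')^T\mathbf{A}(\mathbf{x}-\mathbf{x}')|\le2\zeta nk.$$

Step 4 has stopped, so $\mathbf{x}'$ fits fewer than $\zeta nk$ pairs of $\Psi$. Hence $\mathbf{x}$ fits fewer than $2\zeta nk$, and

$$|\Gamma\cap\Psi|\le2\zeta nk+o(nk)\le3\zeta nk. \tag{12}$$

Every pair of $\Gamma\setminus\Psi$ is $(\varepsilon/2)$-covered by $\mathcal{H}'$, because $\varepsilon/4+\Delta\le\varepsilon/2$.

Bound on all uncovered pairs: Let $\mathcal{S}$ be the set of ordered pairs that $\mathcal{H}'$ does not $(\varepsilon/2)$-cover. Let $\mathbf{z}_i$ consist of the index $i$, the position $\mathbf{p}_i^\star$, and the labels of $i$ in the at most $N$ chosen labelings. Since $F$ takes boundedly many arithmetic operations and comparisons, $\mathcal{S}$ has the form required in Lemma III.2 with $t=\mathcal{O}(1)$. The scale $\varepsilon$ and the matrices $\mathbf{W}'$ enter only as coefficients.

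Apply that lemma with $\xi=\eta/8$. By (9), each product $S\times S'$ contains at least $\alpha p_0|S||S'|-Cn\sqrt k$ ordered pairs of $\Gamma$. Summing over the $\mathcal{O}(1)$ products contained in $\mathcal{S}$ and using (12), we get

$$|\mathcal{S}|\le\frac{\eta n^2}8+\frac{6\zeta nk+\mathcal{O}(n\sqrt k)}{\alpha p_0}=\Big(\frac78\eta+o(1)\Big)n^2\le\eta n^2.\qquad∎$$

### D. Proof of Theorem I.1 and Corollary I.4

The family $\{\mathbf{0}\}$ is an $R$-cover, and there are at most $T$ rounds. By Lemma III.6(i), the probability that some round starts from a cover but draws no good tuple is at most

$$T\exp\big(-(8\rho)^{-r}(n+T)\big)\le(8\rho)^r\exp\big(-(8\rho)^{-r}n\big).$$

Outside this event and the failure of (9), Lemma III.7 shows that Stage 1 ends with an $\varepsilon$-cover, where $4\Delta\le\varepsilon<8\Delta$. By Chernoff's bound, at least $\frac12(8\rho)^{-r}n$ of the tuples in Stage 2 are good, except with exponentially small probability.

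Condition on Stage 1 and on these tuples. Fix a good $P$ and any point $i$. Let $S$ consist of the $j\in S_P\setminus\{i\}$ for which $(i,j)$ is fresh for $\Omega_2$. For large $n$, it omits at most $n/(2\rho)$ indices. After thinning, the correct samples of $\Omega_2$ join $i$ to a random subset $S'\subset S$ that contains each index independently with probability $\alpha p_0$.

By Lemma III.3(i), the expectation of $\sum_{j\in S'}\mathbf{u}_j\mathbf{u}_j^T$ is at least $\frac{\alpha k}2\mathbf{I}$. We use the matrix Chernoff bound [24, Thm. 1.1]: if a sum of independent positive semidefinite $r\times r$ matrices of norm at most $\rho$ has expectation at least $\lambda\mathbf{I}$, then its least eigenvalue is below $\lambda/2$ with probability at most $re^{-\lambda/(8\rho)}$. Together with Chernoff's bound for $|S'|$, it gives

$$\mathbb{P}(S'\text{ is not }\alpha k\text{-spread})\le re^{-\alpha k/(16\rho)}+e^{-\alpha k/3}\le n^{-9}.$$

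The last step uses $\rho\le2\mu^2d$ and a large enough universal constant in (4).

Take a union bound over the $n$ tuples and the $n$ points. By Lemma III.6(ii), every good tuple with an accurate reading then gives every point a vector with error at most $5C_0\varepsilon$. By Lemma III.4, each good tuple contributes a number within $5C_0^2\varepsilon$ of $\mathbf{D}^\star_{ij}$, for every pair.

At most $nN^{r^2}\beta^{-2}$ numbers are collected for a pair, so the accurate ones form a fraction at least $\beta'$. Hence $\mathcal{L}_{ij}$ contains a number within $25C_0^2\varepsilon$ of $\mathbf{D}^\star_{ij}$. This proves (5) with $C_\star=200C_0^2$. The length of each list is at most $1/\beta'\le(C\mu^2d/\alpha)^{Cd^2}$, and the failure probabilities sum to less than $n^{-5}$.

Each round has $\mathcal{O}(n+T)$ instances and $\mathcal{O}(1)$ passes through Step 4. A lateration forms $\mathcal{O}(\log^rn)$ vectors per point. The bound on the running time now follows from Lemma III.5. ∎

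For Corollary I.4, let $\mathbf{M}$ be the unknown matrix and work with

$$\mathbf{D}^\star=\begin{bmatrix}\mathbf{0}&\mathbf{M}\\\mathbf{M}^T&\mathbf{0}\end{bmatrix},$$

simulating exact samples in the two zero blocks. This matrix is symmetric with zero diagonal. Let the $\mathbf{u}_i$ be the rows of an orthonormal basis of its range, multiplied by $\sqrt{2n}$. Then (10) holds with $2n$ indices, $r=2d$ and $\rho=2\mu^2d$.

In (6), fix $t=0$ and drop the constraint $\mathbf{1}^T\boldsymbol\nu=1$. For every $\mathbf{w}$, the entry $(\mathbf{D}^\star\mathbf{w})_l$ is linear in $\mathbf{u}_l$, and it vanishes if $\sum_jw_j\mathbf{u}_j=\mathbf{0}$. These facts replace (11) in Lemma III.4. Since $\mathbf{D}^\star_{ij}$ is bilinear in $(\mathbf{u}_i,\mathbf{u}_j)$, we use $\mathbf{u}_i$ in place of $\mathbf{p}_i^\star$ when applying Lemma III.2. No other step uses the Euclidean structure. ∎

### E. Proof of Theorem I.2

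Stages 1 and 2 do not depend on which conformation is regarded as the truth. Apply Theorem I.1 to each of them. With probability at least $1-Kn^{-5}$, the rounded lists contain all the numbers $\mathbf{D}^\ell_{ij}$.

By Lemma III.3, with probability at least $(8\rho)^{-rK}$ each $P_\ell$ in a random sequence is a frame for conformation $\ell$. So, except with exponentially small probability, some instance has a labeling $\mathbf{x}$ that consists of congruent copies of all $K$ conformations. Fix such an instance. It is determined before $\Omega_3$ is used.

Effect of one wrong label: Replace $x_i$ by a label $a\ne x_i$. Suppose the new EDMs were a permutation of the true ones. By Definition I.2(b), the permutation would be the identity. The points other than $i$ span $\mathbb{R}^d$ affinely in every conformation, so this would force $a=x_i$. Hence, by Definition I.2(a), the change leaves at least $\gamma n$ pairs $(i,j)$ unexplained.

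Each such pair that is fresh has probability at least $\alpha p_0$ of producing a sample that $(x_i,x_j)$ matches and $(a,x_j)$ does not. The reverse has probability zero. Indeed, by (3), a fresh sample that equals a previously determined number is almost surely one of the true values.

Bound on the errors of $\mathbf{x}''$: Since $\alpha\gamma k\ge C\log n$, Chernoff's bound and a union bound give, with probability $1-\mathcal{O}(n^{-6})$,

$$(\mathbf{A}_3\mathbf{x})_{(i,x_i)}-(\mathbf{A}_3\mathbf{x})_{(i,a)}\ge\alpha\gamma k/2\qquad\text{for all }i\text{ and all }a\ne x_i.$$

Take $\mathbf{x}'$ as in (8). If $x_i''\ne x_i$, then some coordinate of $\mathbf{A}_3(\mathbf{x}-\mathbf{x}')$ belonging to $i$ has modulus at least $\alpha\gamma k/4$. The set $Z$ of such points therefore satisfies

$$|Z|\le\frac{16\theta^2n}{(\alpha\gamma)^2}=\frac{\alpha\gamma n}{100}.$$

Exactness of $\mathbf{x}'''$: Condition on the first three batches, and fix $i$ and $a\ne x_i$. At least $0.98\gamma n$ of the unexplained pairs $(i,j)$ are fresh and have $j\notin Z$. Except with probability $e^{-c\alpha\gamma k}$, the samples of $\Omega_4$ that join $i$ to points outside $Z$ thus give $x_i$ a lead of at least $\alpha\gamma k/2$ over $a$.

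The number of samples joining $i$ to $Z$ has mean at most $\alpha\gamma k/50$. It exceeds $\alpha\gamma k/4$ with probability at most $e^{-c\alpha\gamma k}$. A union bound gives $\mathbf{x}'''=\mathbf{x}$ with probability $1-\mathcal{O}(n^{-6})$. So the true ensemble is among the candidates.

Selection: Condition on the first four batches. Consider a candidate whose EDMs $\tilde{\mathbf{D}}^1,\dots,\tilde{\mathbf{D}}^K$ are not a permutation of the true ones. It leaves at least $\gamma n$ pairs unexplained. We claim that at least $\gamma n/2$ of them are fresh.

The unexplained pairs form the union over $\ell$ of the supports of the symmetric matrices

$$\mathbf{Z}^\ell=(\mathbf{D}^\ell-\tilde{\mathbf{D}}^1)\circ\dots\circ(\mathbf{D}^\ell-\tilde{\mathbf{D}}^K),$$

where $\circ$ is the entrywise product. By (1), each has rank at most $(2d+4)^K=\mathcal{O}(1)$. Call a row or column *short* if it has at most $n^{1/3}$ nonzero entries. The short rows are spanned by $\mathcal{O}(1)$ of them, so together they meet $\mathcal{O}(n^{1/3})$ columns. Hence only $\mathcal{O}(n^{2/3})$ nonzero entries lie in both a short row and a short column. In any other row or column, the pairs that are not fresh form a fraction at most $8k/n^{1/3}=o(1)$ of the support. Summing over $\ell$ proves the claim.

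It follows that, except with probability $e^{-\alpha\gamma k/2}$, the batch $\Omega_5$ contains a sample that the true ensemble matches and the candidate does not. Almost surely there is no sample of the opposite kind. A union bound over the $\mathcal{O}(n)$ candidates shows that the algorithm returns the true ensemble.

The total failure probability is at most $n^{-4}$ for large $n$. Stage 3 has $\mathcal{O}(n)$ instances, so the bound on the running time follows as before. ∎

## IV. Conclusion

For fixed dimension and coherence, and with independent errors, any constant fraction of correct samples suffices to list-decode an EDM in polynomial time from $\mathcal{O}(n\log n)$ random entries. Identifiable mixtures of conformations with integer squared distances and atomless outliers can be separated exactly from the same order of samples.

The factor $f$ in the running time and the threshold $n_0$ are very large. It remains open whether both can be made polynomial in $1/\alpha$, $d$ and $\mu$. Theorem I.1 is stable under noise, while Theorem I.2 requires the samples from each conformation to be exact. A stable version of the demixing stage is a second open question.
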